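# An Examination of Parallel Sub-tasks in Long Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) multiply long numbers more accurately when the operands are cut into short parallel sub-tasks whose answers are shifted and added. Zhang et al. (2024), who analyzed this Divide-and-Conquer (DaC) strategy, list division as a task without parallel sub-tasks. We ask how many parallel sub-tasks division needs when decomposition and merge are linear, as they are for multiplication.

For power series of length $n$ in characteristic zero and sub-tasks of size $w$, the answer is $(1+o(1))\,n\big((n/w)^{1/w}-1\big)$ whenever $w\to\infty$ and $w=o(n)$. For $w\gg\log n$ this is $(1+o(1))(n/w)\ln(n/w)$, whereas multiplication needs $O(n/w)$. The lower bound allows arbitrary sub-task solvers. We then present two cases: **long integer division**, where the same logarithm appears, and **carry-less division**, where it disappears.

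## 1 Introduction

LLMs make frequent mistakes on long arithmetic inputs. DaC prompting addresses this in three stages: it decomposes the input, solves the pieces independently, and merges the answers. For multiplication, Zhang et al. (2024) halve both operands, recurse on four products, and merge by shifting and adding. All nonlinear work happens in short sub-tasks.

The same authors propose two conditions under which DaC helps. The task should be too hard for direct prompting, and it should contain many parallel sub-tasks. Their appendix excludes division by the second condition, without proof. The exclusion is intuitive, since each step of long division uses the previous remainder.

However, expressive power cannot justify it, because multiplication and division are both $\mathsf{TC}^0$-complete (Hesse et al., 2002). We therefore keep decomposition and merge as simple as they are for multiplication, and count sub-tasks. This leads to two research questions:

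1. **RQ1: How many parallel sub-tasks of a given size does division need, compared with multiplication?**
2. **RQ2: Does this number fall if sub-tasks may read earlier answers?**

We answer RQ1 with matching bounds, including the leading constant. Division does split into parallel sub-tasks, but their total length must exceed the input length by a logarithmic factor. For RQ2, one additional round reduces this factor to a double logarithm.

## 2 Related Work

### 2.1 Theory of Divide-and-Conquer Prompting

Zhang et al. (2024) compare DaC with other prompting strategies by expressive power and decoding window. Xu et al. (2025) separate the sources of error in chunked processing, and Yang et al. (2026) study the power of recursive model calls. These works do not determine how many sub-tasks an arithmetic operation needs.

### 2.2 Complexity of Division

Evaluation and interpolation split multiplication into $2n-1$ scalar products (Toom, 1963). Applied to the geometric series, this method and its Chinese remainder analogue give division with quadratic total sub-task length (Bini, 1984; Beame et al., 1986). Reif and Tate (1990) obtain smaller circuits by using several rounds.

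The closest earlier upper-bound idea is that of Bini and Pan (1993), who run Newton's iteration on point values without interpolating between steps. In our model this idea gives total length $O(n\log^2 n)$ for $w=\Theta(\log n)$. We obtain the optimal $\Theta(n\log n)$. Our blocks have geometrically growing lengths, a device also used by Brent (1976).

With unrestricted rounds, a power series can be inverted with $O(n)$ nonscalar operations (Sieveking, 1972; Kung, 1974). The $\Omega(n\log n)$ bounded-coefficient lower bounds of Bürgisser and Lotz (2004) hold for multiplication as well as inversion. We know of no earlier separation of the two operations that allows arbitrary solvers on large sub-tasks.

Our lower bounds borrow two tools. Mixed differences are a classical test for sums of functions of linear forms (Diaconis and Shahshahani, 1984). The entropy argument for integers is the converse for priority encoding transmission (Albanese et al., 1996; Yeung and Zhang, 1999). We add a reduction from division to that coding problem, and an integral rank bound (Lemma A.2) that remains sharp for small $w$, where the entropy bound does not.

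## 3 Preliminary of Linear Divide-and-Conquer

We first treat numbers as power series, whose coefficients play the role of digits. Let $\mathbb F$ be a field, of characteristic zero unless stated otherwise. The input is $z=z_1x+\dots+z_{n-1}x^{n-1}$, and the task is to compute $1/(1-z)\bmod x^n$.

**Definition 1.** A **linear DaC scheme** with $S$ sub-tasks of size $w$ consists of linear maps $\phi_1,\dots,\phi_S$ from inputs to $\mathbb F^w$ and arbitrary functions $G_s:\mathbb F^w\to\mathbb F[x]/(x^n)$ such that, for every $z$,
$$\frac1{1-z}\equiv\sum_{s=1}^S G_s(\phi_s(z))\pmod{x^n}.$$
We write $P(n,w)$ for the least possible $S$. Throughout, $\kappa=n/w$.

This covers both the single-level and the multi-level solver of Zhang et al., provided that the recursion tree is fixed and decomposition and merge are linear. The decompositions on the path to leaf $s$ compose to $\phi_s$, and the merges on that path can be absorbed into $G_s$.

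In this model, multiplication needs $O(\kappa)$ sub-tasks for $2\le w\le n$. Each sub-task receives the values of both operands at $\lfloor w/2\rfloor$ of $2n-1$ interpolation points.

For $\sigma>0$, define
$$a_0(\sigma)=1,\qquad a_{i+1}(\sigma)=a_i(\sigma)+\lceil\sigma a_i(\sigma)\rceil. \tag{1}$$
Let $\Lambda_1,\dots,\Lambda_S$ be the Lagrange basis polynomials for the points $1,\dots,S$.

> **Algorithm 1: Single-Level DaC Solver for Division**
>
> **Require:** input $z$, and $\sigma$ with $a_w(\sigma)\ge n$. Set $S=\lceil\sigma n\rceil$.
>
> 1. Cut $z=\sum_{i<w}x^{a_i}Z_i(x)$, with $\deg Z_i<a_{i+1}-a_i$.
> 2. For $s=1,\dots,S$, form $z^{(s)}=\sum_{i<w}Z_i(s)\,x^{a_i}$.
> 3. In parallel, compute $q_s=1/(1-z^{(s)})\bmod x^n$.
> 4. **Return** $\sum_s\Lambda_s(x)\,q_s\bmod x^n$.

The sub-tasks are homogeneous. Each is again a division, with a divisor described by only $w$ coefficients.

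## 4 Main Theoretic Results

We first compare division with multiplication, and then compare parallel with sequential sub-tasks. Complete proofs are in the Appendix.

### 4.1 Division vs. Multiplication

**Theorem 4.1.** *If $w\to\infty$ and $\kappa\to\infty$, then*
$$P(n,w)=(1+o(1))\,n\big(\kappa^{1/w}-1\big).$$
*If $w$ is fixed and $n\to\infty$, then*
$$\Big(\frac{w}{w+1}-o(1)\Big)n^{1+1/w}\le P(n,w)\le n^{1+1/w}.$$

For example, $w\sim c\ln n$ gives $P\sim(e^{1/c}-1)n$, and $\ln n\ll w\ll n$ gives $P\sim\kappa\ln\kappa$. In the latter range, a budget of $S$ sub-tasks requires a context of about $n(\ln S)/S$ coefficients per sub-task. Multiplication requires $O(n/S)$.

Theorem 4.1 follows from a finite statement, in which recurrence (1) governs both bounds.

**Theorem 4.2.** *Let $\sigma_w(t)=\inf\{\sigma>0:a_w(\sigma)\ge t\}$. For all $n\ge2$ and $w\ge1$,*
$$\sum_{t=1}^n\sigma_w(t)\;\le\;P(n,w)\;\le\;n\,\sigma_w(n)+1.$$

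**Proof Sketch:** A product of blocks that starts at degree $W$ spans at most $\sigma W$ further degrees. Hence $\lceil\sigma n\rceil$ points recover every product that matters, and Algorithm 1 is correct.

For the lower bound, partition the sub-tasks into groups, and for each group find the first coefficient that it does not determine. A mixed difference shows that these positions sum to at least $n$. A rank bound shows that any family determining a long prefix contains a large group determining only a short one. Removing such groups one at a time gives the sum. See Appendices A.2 and A.3.

This answers **RQ1**:

*Division contains parallel sub-tasks. For $\ln n\ll w\ll n$, it needs $\Theta(\log\kappa)$ times as many as multiplication.*

### 4.2 Parallel vs. Sequential Sub-tasks

In a **two-round scheme**, the sub-tasks of the second round are linear in the input and in the answers of the first round. This is the smallest step from DaC toward Least-to-Most prompting (Zhou et al., 2023).

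**Proposition 4.3.** *If $w\ge\ln n$ and $\kappa\to\infty$, division has a two-round scheme with $O(\kappa\log\log\kappa)$ sub-tasks of size $w$.*

**Proof Sketch:** The first round computes $n/\ln\kappa$ coefficients of the answer. Only $O(\log\log\kappa)$ scales remain, and one high-order Newton step handles them together. Staging the precision in this way follows Bini and Pan (1993). See Appendix A.4.

Since $n(\kappa^{1/w}-1)\ge\kappa\ln\kappa$, this answers **RQ2**:

*Two rounds need asymptotically fewer sub-tasks than any linear DaC scheme, however deep its recursion.*

## 5 Case Studies

### 5.1 Case 1: Long Integer Division

We now allow carries and a general numerator. The operands have $n$ digits in base $B$:
$$u=\sum_{t=1}^nu_tB^{-t},\qquad y=1+\sum_{t=1}^ny_tB^{-t}.$$
A base-$B$ digit can be read as a group of decimal digits that the decomposer keeps together.

**Definition 2.** In an **additive DaC scheme** of size $w\ge1$, each $\phi_s$ is a homomorphism from $\mathbb Z^{2n}$ to an abelian group, taking at most $B^w$ values on valid digit vectors. Each $G_s$ is an arbitrary real-valued function. On every input, $\sum_sG_s\circ\phi_s$ must be within $B^{-n}$ of $u/y$ modulo $2$. We write $P_B(n,w)$ for the least number of sub-tasks.

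The decomposer may thus cut strings, add pieces with weights, and take residues. The merge may discard overflow, as Chinese remaindering requires.

**Theorem 5.1.** *Fix $c>1$, and let $\kappa\to\infty$ with $B\ge\kappa^c$.*

1. *For every $w\ge 1$, $P_B(n,w)\ge(1-1/c-o(1))\,\kappa\ln\kappa$.*
2. *If $w\ge\sqrt n\ln^2n$, then $P_B(n,w)\le(1+o(1))\,\kappa\ln\kappa$.*
3. *If $w\ge C\ln\kappa$ for a suitable absolute constant $C$, then $P_B(n,w)=O(\kappa\log\kappa)$, while $O(\kappa)$ sub-tasks suffice for the product $uy$.*

In the range of part 2, we therefore have $P_B(n,w)\sim\kappa\ln\kappa$ whenever $\log B/\log\kappa\to\infty$.

**Proof Sketch:** We perturb digits by amounts small enough that no carry occurs. The mixed difference argument then applies, with entropy in place of rank. The upper bounds use geometric blocks again. See Appendix A.5.

### 5.2 Case 2: Carry-less Division

Schoolbook division over $\mathbb F_2$ also passes a remainder from each step to the next. Nevertheless, it does not pay the logarithmic factor.

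**Theorem 5.2.** *Over $\mathbb F_2$, $P(n,w)=O(\kappa)$ for $\log_2^5n\le w\le n$.*

**Proof Sketch:** The Frobenius map writes the reciprocal as a product of increasingly sparse factors. Modulo a high power of an irreducible polynomial, their descriptions shrink geometrically. See Appendix A.6.

## 6 Conclusions

Table 1 collects the results. Division can be decomposed into parallel sub-tasks, at a cost that we determine asymptotically. The carry-less case shows that this cost cannot be inferred from the sequential form of the schoolbook method.

| Task | Rounds | Sub-tasks |
|---|---|---|
| Multiplication | 1 | $O(\kappa)$ |
| Power series division, characteristic 0 | 1 | $(1+o(1))\kappa\ln\kappa$ |
| Power series division, characteristic 0 | 2 | $O(\kappa\log\log\kappa)$ |
| Integer division, $B\ge\kappa^c$ | 1 | $\Theta(\kappa\log\kappa)$ |
| Carry-less division | 1 | $O(\kappa)$ |

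*Table 1: Number of sub-tasks of size $w$, for $\log_2^5n\le w=o(n)$.*

## A Appendix

### A.1 Discussions and Limitations

**Scope of the model.** The lower bounds concern linear or additive decomposition and merge. Some restriction is necessary, since an unrestricted decomposer could compute the quotient itself. The integer bound needs $B\ge\kappa^c$, and does not cover decomposers that cut inside a base-$B$ digit.

**What is counted.** Size measures the input of a sub-task. Its solver knows $s$ and the parameters, and its answer may be as long as the quotient. We report no experiments and make no claim about the accuracy of a trained LLM.

**Remaining gaps.** For fixed $w$, our bounds differ asymptotically by a factor $1+1/w$. For integers with $C\ln\kappa\le w<\sqrt n\ln^2n$, we determine the order but not the constant. We do not know whether Proposition 4.3 is optimal.

### A.2 Proof to Theorem 4.2

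For a vector $e$ of nonnegative integers, write $\mu(e)=(\sum_i e_i)!/\prod_i e_i!$ and $Z^e=\prod_iZ_i^{e_i}$.

**Upper bound.** Consider Algorithm 1, and put $W(e)=\sum_ie_ia_i$. Expanding the geometric series gives
$$\frac1{1-z}\equiv\sum_{W(e)<n}\mu(e)\,x^{W(e)}Z(x)^e\pmod{x^n}. \tag{2}$$
We have $\deg Z_i\le\lceil\sigma a_i\rceil-1<\sigma a_i$. So every $Z^e$ in (2) has degree less than $\sigma n\le S$, and
$$Z(x)^e=\sum_s\Lambda_s(x)Z(s)^e.$$
Substitute this into (2) and exchange the sums. The factor multiplying $\Lambda_s$ is the expansion (2) of $q_s$, so the algorithm is correct. Letting $\sigma$ decrease to $\sigma_w(n)$ gives $P(n,w)\le n\sigma_w(n)+1$.

**Lower bound.** Regard $z_1,\dots,z_{n-1}$ as linear forms on the inputs. Let $L_s$ be the span of the coordinates of $\phi_s$, so that $\dim L_s\le w$.

For any family of spaces of linear forms, put $L_A=\sum_{s\in A}L_s$. Let $\nu(A)$ be the least $t$ with $z_t\notin L_A$, or $n$ if there is none. Then
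$$1\le\nu(A)\le1+\dim L_A. \tag{3}$$

**Lemma A.1.** *Every partition $A_1,\dots,A_j$ of the sub-tasks of a scheme satisfies $\sum_i\nu(A_i)\ge n$.*

*Proof.* Suppose the sum is less than $n$. By duality, for each $i$ there is an input $v_i$ that is annihilated by $L_{A_i}$ and whose lowest nonzero term has degree $\nu(A_i)$. For a function $F$ of the input, define
$$\Delta F=\sum_{I\subseteq[j]}(-1)^{j-|I|}F\Big(\sum_{i\in I}v_i\Big).$$
If $s\in A_i$, adding $v_i$ does not change $\phi_s$, so $\Delta(G_s\circ\phi_s)=0$. Hence $\Delta\frac1{1-z}\equiv0\pmod{x^n}$.

By inclusion and exclusion, $\Delta z^m$ consists of the terms of $(v_1+\dots+v_j)^m$ in which every $v_i$ occurs. Therefore
$$\Delta\frac1{1-z}=v_1\cdots v_j\,\big(j!+\text{a multiple of }x\big).$$
Since $j!\ne0$, this has a nonzero term of degree $\sum_i\nu(A_i)<n$, a contradiction. ∎

Call a finite nonempty family $(L_s)_{s\in R}$ **$\sigma$-rich** if $\nu(A)>|A|/\sigma$ for every proper subset $A$ of $R$.

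**Lemma A.2.** *If a $\sigma$-rich family has $\dim L_s\le w$ for all $s$, then*
$$1+\dim L_R\le a_w(\sigma)\qquad\text{and}\qquad|R|\le\lceil\sigma a_w(\sigma)\rceil.$$

*Proof.* The first inequality implies the second. Indeed, a subset $A$ of size $|R|-1$ gives $|R|-1<\sigma\nu(A)\le\sigma a_w$ by (3).

We prove the first by strong induction on $w$. It is immediate for $w=0$. For $w\ge1$, put
$$\rho(g)=\max_{A\subseteq R,\ |A|=g}\dim L_A,\qquad d_g=\rho(g)-\rho(g-1)\in\{0,\dots,w\}.$$
Suppose $d_g\ge m\ge1$. Choose $A$ attaining $\rho(g)$, and for $s\in A$ let $L'_s=L_s\cap L_{A\setminus s}$. Since $\dim L_{A\setminus s}\le\rho(g-1)$,
$$\dim L'_s=\dim L_s-(\dim L_A-\dim L_{A\setminus s})\le w-d_g\le w-m.$$

We claim that $(L'_s)_{s\in A}$ is again $\sigma$-rich. Let $C\subsetneq A$, and let $t\le|C|/\sigma$ be a positive integer. Richness gives $t<n$ and $z_t\in L_C$, so $z_t=\sum_{s\in C}\ell_s$ with $\ell_s\in L_s$. For each $s\in C$, the set $A\setminus s$ is a proper subset of $R$ with at least $|C|$ elements. Hence $z_t\in L_{A\setminus s}$ as well, and
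$$\ell_s=z_t-\sum_{s'\in C\setminus s}\ell_{s'}\in L_{A\setminus s}.$$
Thus $\ell_s\in L'_s$ and $z_t\in L'_C$, which proves the claim.

The induction hypothesis now gives $g\le\lceil\sigma a_{w-m}\rceil$. Consequently,
$$\dim L_R=\sum_gd_g=\sum_{m=1}^w\#\{g:d_g\ge m\}\le\sum_{i=0}^{w-1}\lceil\sigma a_i\rceil=a_w-1.\qquad∎$$

To finish, we prove the following statement by induction on $|R|$:

> If every partition of a set $R$ of sub-tasks has $\sum_i\nu(A_i)\ge t$, then $|R|\ge\sum_{1\le t'\le t}\sigma_w(t')$.

Since $\sigma_w$ is nondecreasing, we may assume $t\ge1$ and $\sigma_w(t)>0$. Then $R$ is nonempty, and the partition with one part gives $t\le1+\dim L_R$.

For $0<\sigma<\sigma_w(t)$ we have $a_w(\sigma)<t$, so $R$ is not $\sigma$-rich by Lemma A.2. As $R$ has finitely many subsets, some nonempty $A\subsetneq R$ satisfies
$$|A|\ge\sigma_w(t)\,\nu(A).$$
The set $R\setminus A$ satisfies the hypothesis with $t-\nu(A)$ in place of $t$. Adding its bound to the bound on $|A|$ and using monotonicity proves the statement.

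By Lemma A.1, the statement applies to the whole scheme with $t=n$. ∎

### A.3 Proof to Theorem 4.1

Recurrence (1) gives
$$\max\{a_i+1,\,(1+\sigma)a_i\}\le a_{i+1}\le(1+\sigma)a_i+1. \tag{4}$$

**Fixed $w$.** By (4), $(1+\sigma)^w\le a_w\le(2+\sigma)^w$. Hence $t^{1/w}-2\le\sigma_w(t)\le t^{1/w}-1$, and Theorem 4.2 gives the claim.

**Growing $w$.** For each integer $0\le m<w$, (4) gives
$$(m+1)(1+\sigma)^{w-m}\le a_w\le(w+1)(1+\sigma)^w.$$
Therefore
$$\sigma_w(t)\ge\Big(\frac t{w+1}\Big)^{1/w}-1,\qquad\sigma_w(n)\le\Big(\frac n{m+1}\Big)^{1/(w-m)}-1.$$

Put $L=(\ln\kappa)/w$. Since $1-e^{-L}\ge\min(L,1)/2$,
$$\eta=o(\min(L,1))\quad\Longrightarrow\quad e^{L+\eta}-1\sim e^L-1. \tag{5}$$

Fix $\delta\in(0,1)$. For $t\ge\delta n$, the lower estimate is at least $e^{L+\eta}-1$ with $\eta=-\ln(2/\delta)/w$. By (5) and Theorem 4.2,
$$P(n,w)\ge(1-\delta-o(1))\,n(e^L-1).$$
Now let $\delta\to0$.

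For the upper estimate there are two cases.

- If $w\le\ln^2n$, take $m=0$. The estimate is $e^{L+\eta}-1$ with $\eta=(\ln w)/w$, and (5) applies.
- If $w>\ln^2n$, take $m=\lfloor w/\ln\kappa\rfloor$. The estimate is at most $e^{(1+o(1))L}-1$ with $L=o(1)$, and (5) applies again.

The additive $1$ in Theorem 4.2 is negligible, because $n(e^L-1)\ge\kappa\ln\kappa\to\infty$. ∎

### A.4 Justification to Proposition 4.3

Let $y=1-z$ and $m=\lceil n/\ln\kappa\rceil$. The first round computes $r=1/y\bmod x^m$. By Theorem 4.1 and $w\ge\ln n$, this takes $O((m/w)\ln(m/w))=O(\kappa)$ sub-tasks.

Let $k=\lceil\log_2(n/m)\rceil$, and write
$$y=h+\sum_{i<k}x^{2^im}Y_i,\qquad\deg h<m,\quad\deg Y_i<2^im.$$
Then $1-rh=x^mE$ with $\deg E<m$. Put $Z_0=E-rY_0$, and $Z_i=-rY_i$ for $i\ge1$. We obtain
$$\frac1y=\frac r{1-\sum_{i<k}x^{2^im}Z_i},\qquad\deg Z_i<2\cdot2^im.$$

Expand this as in (2), with weights $2^im$. Every surviving product $rZ^e$ has degree less than $3n$, so it is a fixed linear function of its values at $1,\dots,3n$.

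At the point $s$, all these values are determined by the $k+2$ numbers $r(s)$, $h(s)-1$ and $Y_i(s)$. These are linear in the input and the first-round answers. Assigning $\lfloor w/(k+2)\rfloor$ points to each sub-task gives $O(\kappa k)=O(\kappa\log\log\kappa)$ sub-tasks. ∎

### A.5 Proof to Theorem 5.1

**Part 1.** We may assume $S\le\kappa\ln\kappa$, and $S\ge2$ after adding a trivial sub-task if necessary. Fix a numerator $u\ge1/2$, and put
$$D=\lfloor B/S\rfloor,\qquad\lambda=\log_BD\ge1-1/c-o(1).$$

For a set $A$ of sub-tasks, let $\nu(A)$ be the least $t$ such that two divisors with digits in $\{0,\dots,D-1\}$ differ in digit $t$ but agree under all $\phi_s$ with $s\in A$. Set $\nu(A)=n+1$ if there is no such $t$. On these divisors, $A$ determines the first $\nu(A)-1$ digits.

*Step 1: every partition $A_1,\dots,A_j$ has $\sum_i\nu(A_i)\ge n$.*

We may assume that every $\nu(A_i)\le n$. Let $v_i\in\mathbb Z^n$ be the difference of a pair witnessing $\nu(A_i)$, and put $\eta_i=\sum_tv_{i,t}B^{-t}$. The first nonzero entry of $v_i$ is at position $\nu(A_i)$, and all its entries have absolute value at most $D-1\le(B-1)/S$. Hence
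$$\tfrac12B^{-\nu(A_i)}\le|\eta_i|\le1/S.$$

Take the base point $y^\circ$ with digits $y^\circ_t=\sum_i\max(0,-v_{i,t})$. Since $j\le S$, adding any subset of the $v_i$ to it gives a valid digit vector. The mixed difference of $f(y)=u/y$ over these $2^j$ points is
$$\Delta f=\eta_1\cdots\eta_j\int_{[0,1]^j}f^{(j)}\Big(y^\circ+\sum_i\tau_i\eta_i\Big)\,d\tau.$$
On $[1,2]$, the derivative $f^{(j)}$ has constant sign and absolute value between $j!\,2^{-j-2}$ and $j!$. Therefore
$$j!\,2^{-2j-2}B^{-\sum_i\nu(A_i)}\le|\Delta f|\le j!/S^j\le1.$$

The mixed difference of each $G_s\circ\phi_s$ vanishes, as in Lemma A.1. So $\Delta f$ is within $2^jB^{-n}$ of an even integer. Since $|\Delta f|\le1$, this gives $|\Delta f|\le2^jB^{-n}$. It follows that
$$B^{\,n-\sum_i\nu(A_i)}\le4\cdot8^j/j!<2000.$$
For large $\kappa$ we have $B\ge2000$, so the integer exponent is at most zero.

*Step 2: passing to a subfamily.*

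Fix $\delta\in(0,1)$ and let $\theta=(1-\delta)n/S$. While the remaining sub-tasks contain a nonempty set $A$ with $\nu(A)\le\theta|A|$, remove that set. The values $\nu(A)$ of the removed sets total at most $(1-\delta)n$.

By Step 1, the remainder $R$ is nonempty and $\nu(R)\ge\delta n$. Counting the values of its sub-tasks gives $|R|w\ge\lambda(\delta n-1)$, so $|R|=\Omega(\kappa)$. Moreover, $\nu(A)>\theta|A|$ for every nonempty $A\subseteq R$.

*Step 3: entropy.*

Let the digits $Y_t$ be independent and uniform on $\{0,\dots,D-1\}$. Let $X_A$ be the tuple of sub-tasks in $A$. With entropies in base $B$, define $H_g(t)$ as the average of
$$H(X_A\mid Y_1,\dots,Y_t)/g$$
over all $g$-subsets $A$ of $R$. Han's inequality (1978) states that, for any finite collection of discrete random variables, the average entropy of a $g$-subset divided by $g$ is nonincreasing in $g$. Applying it conditionally shows that $H_g(t)$ is nonincreasing in $g$.

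For $1\le t\le T=\lfloor\theta|R|\rfloor$, put $g_t=\lceil t/\theta\rceil\le|R|$. Every $g_t$-subset determines $Y_t$, so
$$H_{g_t}(t-1)=\lambda/g_t+H_{g_t}(t).$$
The sequence $g_t$ is nondecreasing, and $H_1(0)\le w$. Chaining these relations gives
$$w\ge\lambda\sum_{t=1}^T\frac1{g_t}\ge\lambda\sum_{t=1}^T\frac\theta{t+\theta}\ge\lambda\theta\ln\frac{\theta|R|}{1+\theta}.$$

Since $\theta\ge(1-\delta)/\ln\kappa$, the logarithm is at least $(1-o(1))\ln\kappa$. Thus $S\ge(1-\delta-o(1))\lambda\kappa\ln\kappa$. Letting $\delta\to0$ proves part 1.

**An expansion for parts 2 and 3.** In both parts $w\to\infty$. Fix $\sigma\in(0,1/4]$. Put $b_0=\lfloor\sigma w\rfloor$ and $b_{i+1}=b_i+\lfloor\sigma b_i\rfloor$, stopping at the first $k$ with $b_k\ge n$. Then $k\sim\ln\kappa/\ln(1+\sigma)$.

Let $h$ be $y$ truncated after $b_0$ digits. For $i<k$, let $Z_i$ be the integer formed by digits $b_i+1,\dots,b_{i+1}$, padding with zeros if needed. Thus
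$$y=h+\sum_{i<k}Z_iB^{-b_{i+1}},\qquad0\le Z_iB^{-b_{i+1}}<B^{-b_i}.$$

Expand $1/y$ around $h\ge1$. The term with exponent vector $e$ has absolute value at most $\mu(e)B^{-W(e)}$, where now $W(e)=\sum_ie_ib_i$. Define $\gamma>0$ by $(1-\gamma)(1+\sigma)=1+\sigma/2$. Since $b_0\to\infty$, we have $\sum_iB^{-\gamma b_i}\to0$, and so
$$\sum_{W(e)>(1+\sigma)n}\mu(e)B^{-W(e)}\le\frac{B^{-(1+\sigma/2)n}}{1-\sum_iB^{-\gamma b_i}}=o(B^{-n}).$$

Cut the numerator into $k'=O_\sigma(1)$ integers $U_p$, each with at most $\sigma^2n$ digits. For suitable real coefficients $c_{p,e}(h)$,
$$\frac uy=\sum_p\ \sum_{W(e)\le(1+\sigma)n}c_{p,e}(h)\,U_pZ^e+o(B^{-n}). \tag{6}$$
The factors of each product $U_pZ^e$ have at most $\sigma(1+2\sigma)n$ digits in total. Put
$$d=\big\lfloor(1-2\sigma)w/(k+k')\big\rfloor.$$

**Part 2.** Write each block of $\ell$ digits as the value at $x=B^d$ of a polynomial of degree less than $\ell/d$, with coefficients in $[0,B^d)$. Let
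$$S=\lfloor\sigma(1+2\sigma)n/d\rfloor+1.$$
Each block polynomial, and each product in (6), has degree less than $S$.

Sub-task $s$ receives the digits of $h$ and the values of all block polynomials at $s$. It returns
$$\Lambda_s(B^d)\sum_{p,e}c_{p,e}(h)\,U_p(s)Z(s)^e.$$
By interpolation, these answers add up to the main term of (6).

Each received value is a nonnegative integer below $B^dS^S$. The size of a sub-task is therefore at most
$$b_0+(k+k')(d+S\log_BS)\le(1-\sigma)w+O_\sigma(\kappa\ln^3\kappa).$$
This is at most $w$ for large $n$, because $w\ge\sqrt n\ln^2n$. Finally,
$$S\sim\frac{\sigma(1+2\sigma)}{(1-2\sigma)\ln(1+\sigma)}\,\kappa\ln\kappa,$$
and the constant tends to $1$ as $\sigma\to0$.

**Part 3.** Take $\sigma=1/4$, and take $C$ large enough that $d\ge1$. Put $S=\lceil10n/d\rceil=O(\kappa\ln\kappa)$. The first $S$ primes are $O(\kappa\ln^2\kappa)$, and hence at most $B$ for large $\kappa$.

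Let $M_s$ be the largest power of the $s$-th prime not exceeding $B^d$. Then $M_s\ge B^{d/2}$, so $M=\prod_sM_s\ge B^{5n}$.

The $b_i$ are distinct, so each $e$ in (6) encodes a different partition of an integer at most $5n/4$. Thus (6) has $O(2^{5n/4})$ terms, and each product $U_pZ^e$ is below $B^n$. Rounding every coefficient to a multiple of $2/M$ changes the sum by $o(B^{-n})$. The rounded sum is $2X/M$, where $X$ is an integer polynomial in the blocks, with coefficients determined by $h$.

Sub-task $s$ receives $h$ and all blocks modulo $M_s$, which has size at most $b_0+(k+k')d\le w$. It returns
$$2\,(\gamma_sX\bmod M_s)/M_s,\qquad\text{where }\gamma_s\,M/M_s\equiv1\pmod{M_s}.$$
By the Chinese remainder theorem, the answers sum to $2X/M$ modulo $2$.

For multiplication, apply the same construction to the single term $B^{-2n}(B^nu)(B^ny)$, with two blocks and $d=\lfloor w/2\rfloor$. The rounding error is at most $2B^{-3n}$, and $S=O(\kappa)$. ∎

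### A.6 Proof to Theorem 5.2

Let $n$ be large, $y=1-z$ and $k=\lceil\log_2n\rceil$. Over $\mathbb F_2$ we have $y^{2^i}=y(x^{2^i})$ and $y^{2^k}\equiv1\pmod{x^n}$. This gives the classical identity
$$1/y\equiv\prod_{i<k}y(x^{2^i})\pmod{x^n}.$$

For factor $i$, cut the exponent range $[0,n)$ into $(i+1)^2$ equal intervals, and discard those containing no multiple of $2^i$. Modulo $x^n$, the factor becomes
$$\sum_tx^{o_{i,t}}\,Y_{i,t}^{2^i},\qquad\deg Y_{i,t}^{2^i}<\frac n{(i+1)^2}.$$
Here the offsets $o_{i,t}$ are fixed, and $Y_{i,t}$ is a block of consecutive coefficients of $y$. After expanding the product, each term is a fixed power of $x$ times a polynomial $\prod_iY_{i,t_i}^{2^i}$ of degree less than $\pi^2n/6<2n$.

Let $d=\lceil2\log_2n\rceil$, and let $m\ge0$ be the largest integer with $d2^m\le w/24$. Put $S=\lceil2n/(d2^m)\rceil=O(\kappa)$. Choose distinct irreducible polynomials $p_1,\dots,p_S$ of degree $d$. At least $2^d/(2d)\ge S$ of them exist.

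Sub-task $s$ receives every $Y_{i,t}$ modulo $p_s^{2^{\max(m-i,0)}}$. The known constant term of $y$ is supplied by the solver, so this map is linear in $z$. Its size is at most
$$\sum_{i<k}(i+1)^2\big(d2^{m-i}+d\big)\le12\,d2^m+k^3d\le w.$$

Since squaring is additive, these data determine every $Y_{i,t}^{2^i}$ modulo $p_s^{2^m}$, and hence every product $\prod_iY_{i,t_i}^{2^i}$ modulo $p_s^{2^m}$.

The moduli are pairwise coprime and have total degree at least $2n$. Polynomial Chinese remaindering therefore recovers each product as a sum of fixed linear functions of its $S$ residues. Each sub-task multiplies its contributions by the corresponding powers of $x$ and adds them. The $S$ answers then sum to $1/y\bmod x^n$. ∎
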